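\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tran}{^{\top}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\tO}{\tilde O}

\title{Who Gains from Exploration?\\ User-by-User Optimality of Greedy\\ against an Adaptive Smoothed Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

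\begin{abstract}
A system that learns from its users can explore, serving some of them worse in order to serve later ones better. Raghavan, Slivkins, Vaughan and Wu showed that exploration has limited value in linear contextual bandits whose i.i.d.\ contexts carry Gaussian perturbations of size $\rho$: a batched greedy algorithm matches the total Bayesian regret of any algorithm up to a factor $\polylog(T)/\rho^2$. We replace this comparison of totals by a comparison for each user, and we let an adaptive adversary choose the contexts before they are perturbed. If the latent vector is bounded away from zero, a competitor that has accumulated regret $R$ can improve on the greedy action for user $t$ by at most $\tO(\sqrt{1+R}/t^{3/2})$, and this rate is tight. A weaker rate holds for priors that reach the origin, such as Gaussians. It follows that the factor $\polylog(T)/\rho^2$ can be replaced by $1$, at an additive cost $\tO(d/\rho^3)$ that does not grow with $T$. We show that the exponent of $\rho$ is optimal. Finally, we replace Gaussian perturbations by a diversity condition and a margin condition with exponent $\alpha$, and find a sharp threshold. The worst-case excess regret of the greedy algorithm is bounded exactly when $\alpha>1/2$, and it is $\tilde\Theta(T^{(1-2\alpha)/(2-\alpha)})$ when $\alpha<1/2$.
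\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Recommendation and search systems learn by watching how users respond to their choices. Such a system may \emph{explore}, by showing a user something that is probably not best for her but is informative. Or it may be \emph{greedy}, and always show what currently looks best. Exploration moves reward from some users to others, so it is natural to ask how much the beneficiaries receive in return for what the rest give up.

Raghavan, Slivkins, Vaughan and Wu~\cite{RSVW18} studied these externalities in linear contextual bandits. They assume that contexts are drawn i.i.d.\ and then perturbed by Gaussian noise with standard deviation $\rho$. Their main theorem concerns greedy algorithms that update in batches of $Y\ge\polylog(d,T)/\rho^2$ rounds. If some algorithm has Bayesian regret $R_0(\cdot)$ on an instance, then the Bayesian greedy algorithm has Bayesian regret at most
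\begin{equation}\label{eq:old}
Y\cdot R_0(T/Y)+\tO(1/T)
\end{equation}
on that instance. The least-squares version satisfies the same bound with a larger additive term.

The proof of \eqref{eq:old} compares round $t$ of the greedy algorithm with round $t/Y$ of its competitor. It therefore needs identically distributed users, and it allows every user to suffer $Y$ times more regret than necessary. We compare the two algorithms \emph{in the same round, on the same user}. This removes both the distributional assumption and the factor $Y$.

\xhdr{Our results on perturbed contexts.}
We let an adversary pick the unperturbed contexts after seeing the greedy algorithm's history. The competitor faces the same contexts, and may use all of the greedy algorithm's data as well as its own. The batch size is arbitrary, and $Y=1$ is allowed. For the Bayesian greedy algorithm, neither the prior nor the reward noise has to be Gaussian.

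Our main result bounds what user $t$ would gain by switching to a competitor that has so far incurred regret $R$. If the latent vector is bounded away from zero, the gain is $\tO(\sqrt{1+R}/t^{3/2})$. The user's regret under the greedy algorithm is $\tO(1/t)$. So, up to logarithms, a gain of $\epsilon/t$ for one user must be paid for with regret of order $\epsilon^2t$ among her predecessors. We show that this tradeoff is tight, even for i.i.d.\ contexts.

Summing over users replaces \eqref{eq:old} with $R_0(T)+\tO(Y+d/\rho^3)$, where the hidden logarithms do not involve $T$. We prove that the exponent $3$ cannot be improved. We also obtain a guarantee that holds for all groups of users at once.

\xhdr{Our results on general context distributions.}
We then ask how much smoothing is needed. Suppose that the data is diverse, and that the two best-looking actions are within $\gamma$ of each other with probability $O(\gamma^\alpha)$. Gaussian perturbations give $\alpha=1$. We prove that the excess regret of the greedy algorithm is bounded whenever $\alpha>1/2$, although regret itself can then be as large as $T^{(1-\alpha)/2}$. For $\alpha\le1/2$ the excess can be unbounded, and we determine its growth up to logarithms.

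\xhdr{Additional related work.}
Woodroofe~\cite{W79} and Sarkar~\cite{S91} proved that the myopic rule is asymptotically optimal in discounted Bayesian one-armed bandits with a covariate. Goldenshluger and Zeevi~\cite{GZ09} showed that minimax regret in that problem is governed by a margin exponent. Kannan et al.~\cite{KMRWW18} introduced the perturbed adversary and proved $\tO(\sqrt T)$ regret for the greedy algorithm; Sivakumar et al.~\cite{SWB20} sharpened their analysis. Bastani et al.~\cite{BBK21} and Kim and Oh~\cite{KO24} combine diversity and margin properties to obtain polylogarithmic regret when contexts are independent across rounds. These regret bounds do not compare the greedy algorithm with the best algorithm for a given prior. Singhvi et al.~\cite{SZB26} make such a comparison in another regime. With an isotropic Gaussian prior and a horizon proportional to $d$, they show that greedy selection is Bayes optimal up to $O(\sqrt d)$.

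\xhdr{Detailed comparison with prior work.}
The closest results are \eqref{eq:old} and its journal version~\cite{RSVW23}. The latter allows arbitrary priors and perturbations that are correlated across actions. It retains the i.i.d.\ contexts, the Gaussian rewards, the long batches and the factor $Y$, all of which we remove. We do not subsume every case of it. Our Gaussian perturbations are independent across actions. We impose mild conditions on the prior, which exclude Gaussian priors when $d=1$. Also, \eqref{eq:old} is the better bound when $R_0$ is very small; our lower bound shows that a factor of $1$ requires a substantial additive term. Compared with~\cite{KMRWW18}, our guarantees are Bayesian, and our adversary learns about the latent vector only through the history.

\section{Preliminaries}\label{sec:model}

A latent vector $\theta\in\R^d$ is drawn from a prior. In round $t$, between $1$ and $K$ actions are available, and action $a$ has a context vector $x_{a,t}\in\R^d$. It also has a potential reward $r_{a,t}$ with law $P_{\theta\tran x_{a,t}}$. These rewards are drawn independently given $\theta$, the contexts and the past. We assume that $P_z$ has mean $z$, is $1$-subgaussian about its mean, and satisfies
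\begin{equation}\label{eq:hell}
H(P_z,P_{z'})\le 2|z-z'|,\qquad\text{where } H(P,Q)^2=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .
\end{equation}
This covers $P_z=\cN(z,1)$, as in~\cite{RSVW18}. It also covers Bernoulli rewards when all means lie in $[0.1,0.9]$. The \emph{Bayesian regret} of an algorithm that picks contexts $x_1,x_2,\dots$ is $\E\sum_{t\le T}(\max_a\theta\tran x_{a,t}-\theta\tran x_t)$.

We assume throughout that the prior is \emph{$\kappa$-regular} for some $\kappa\ge1$, meaning that
\[
\E\|\theta\|^8\le\kappa^8\qquad\text{and}\qquad\Pr[\|\theta\|\le y]\le\kappa^2y^2\quad\text{for all }y>0 .
\]
Every nondegenerate Gaussian prior with $d\ge2$ is regular for some $\kappa$, since its first two coordinates have a bounded joint density. Every prior supported on $\{1/\kappa\le\|\theta\|\le\kappa\}$ is $\kappa$-regular, including discrete ones. Integrating the second condition gives
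\begin{equation}\label{eq:inv}
\E\|\theta\|^{-1}\le2\kappa,\qquad\E\big[\|\theta\|^{-1};\ \|\theta\|<y\big]\le2\kappa^2y .
\end{equation}
Here $\E[X;\cE]$ is the expectation of $X$ times the indicator of $\cE$.

\xhdr{The greedy algorithms.}
Fix a batch size $Y\ge1$, and let $n(t)=Y\lfloor(t-1)/Y\rfloor$. In round $t$, a greedy algorithm computes an estimate $u_t$ from its first $n(t)$ observations and plays the action $a_t$ that maximizes $u_t\tran x_{a,t}$. If $u_t=0$, it ranks the actions by a fixed unit vector instead. Write $x_t=x_{a_t,t}$ and $Z_n=\sum_{s\le n}x_sx_s\tran$, and let $R(T)$ be its Bayesian regret. We study the two algorithms of~\cite{RSVW18}.
\begin{itemize}
\item BayesGreedy takes $u_t$ to be the posterior mean. For this algorithm we put $J=0$.
\item FreqGreedy takes $u_t=\hat\theta_{n(t)}$, the minimum-norm least-squares estimate. For this algorithm only, we assume that $P_z=\cN(z,1)$ and that the prior has a positive $C^1$ density $f$ with finite Fisher information $J=\E\|\nabla\log f(\theta)\|^2$. A Gaussian prior with covariance $\Sigma$ has $J=\operatorname{tr}\Sigma^{-1}$.
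\end{itemize}
``Greedy'' refers to either one.

\xhdr{The adversary.}
Let $\cF_t$ be generated by the adversary's random seed, all contexts up to round $t$, and Greedy's rewards up to round $t$. In round $t$ the adversary selects a distribution as a function of $\cF_{t-1}$. The tuple of contexts is drawn from this distribution with fresh randomness. These draws contribute no factor depending on $\theta$ to the likelihood. So the posterior mean is $m_n=\E[\theta\mid\cF_n]$, and BayesGreedy can compute it without knowing the adversary.

A \emph{$\rho$-perturbed adversary} selects the available actions and means $\mu_{a,t}$ with $\|\mu_{a,t}\|\le1$. The contexts are $x_{a,t}=\mu_{a,t}+\eps_{a,t}$ with independent $\eps_{a,t}\sim\cN(0,\rho^2I)$, where $\rho\le1/\sqrt d$. The model of~\cite{RSVW18} is the case in which the tuples of means are i.i.d.

\xhdr{Competitors.}
A \emph{competitor} is run alongside Greedy on the same contexts. It plays $a'_t$, with context $x'_t$, and observes $r_{a'_t,t}$. Let $\cG_t$ be generated by $\cF_t$, the competitor's random seed, and its rewards up to round $t$. The action $a'_t$ may depend on all of $\cG_{t-1}$ and on the current contexts. We write $R_0(T)$ for the competitor's Bayesian regret. A competitor is \emph{ordinary} if it uses only the contexts, its seed and its own rewards.

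When the adversary ignores the history, as in~\cite{RSVW18}, every bandit algorithm is an ordinary competitor and $R_0$ is its usual Bayesian regret. When the adversary is adaptive, it matters that both algorithms face the same contexts. An adversary that reacted to each algorithm separately could simply reward non-greedy behavior with one-action rounds.

Let $\bar m_t=\E[\theta\mid\cG_{t-1}]$ be the posterior mean given the pooled data. Define
\[
g_t=\bar m_t\tran(x'_t-x_t),\qquad\Adv_t=\E\max(g_t,0).
\]
Thus $g_t$ is what user $t$ expects to gain by switching to the competitor, given her contexts and everything either algorithm has seen. The \emph{advantage} $\Adv_t$ counts such gains without offsetting them by losses. Note that $R(T)-R_0(T)=\sum_{t\le T}\E g_t$.

\section{Greedy Algorithms against an Adaptive Adversary}

\subsection{Main Results}

Unless stated otherwise, $C$ and $c$ denote positive absolute constants whose values may change from line to line. Our first theorem is the guarantee for a single user.

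\begin{theorem}\label{thm:user}
Fix a $\rho$-perturbed adversary, and let $A_t=\big(2\kappa Y(1+J)\rho^{-1}\log(3Kt)\big)^C$. For every competitor and every round $t$,
\[
\Adv_t\le\frac{A_t}{t}\left(\frac{1+R_0(t-1)}{t}\right)^{1/4}.
\]
If $\|\theta\|\ge1/\kappa$ almost surely, then
\[
\Adv_t\le A_t\,\frac{\sqrt{1+R_0(t-1)}}{t^{3/2}} .
\]
\end{theorem}

The next theorem is the counterpart of \eqref{eq:old}. The sharpness of the prior, measured by $J$, enters only through a logarithm.

\begin{theorem}\label{thm:total}
Fix a $\rho$-perturbed adversary. For every competitor and every horizon $T$,
\[
R(T)\le R_0(T)+\Gamma,\qquad\text{where }\ \Gamma=C\kappa\Big(Y+\frac d{\rho^3}\Big)\log^C\Big(\frac{3\kappa KY(1+J)}{\rho}\Big).
\]
\end{theorem}

Both results extend to groups. The regret of a group is the part of Bayesian regret incurred in its rounds.

\begin{corollary}\label{cor:groups}
Fix a $\rho$-perturbed adversary.
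\begin{itemize}
\item[(a)] Let the adversary label each round as minority or majority. The minority regret of Greedy, run on everyone, exceeds that of any algorithm run on the minority rounds alone by at most $\Gamma$.
\item[(b)] Suppose that a competitor has $R_0(t)\le c_0t^{1-\nu}$ for all $t<T$, where $\nu\in(0,1]$. Consider any group whose membership in round $t$ is determined by $\cG_{t-1}$ and the current contexts. Its regret under Greedy exceeds its regret under the competitor by at most a constant that depends neither on the group nor on $T$.
\end{itemize}
\end{corollary}

The second rate in Theorem~\ref{thm:user} is optimal up to logarithms. So is the dependence on $\rho$ and $\kappa$ in Theorem~\ref{thm:total}. Neither lower bound needs adaptivity or shared data.

\begin{theorem}\label{thm:lower}
The following hold for BayesGreedy on instances with $d=K=2$, Gaussian rewards, and means $\mu_{a,t}$ that are the same in every round.
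\begin{itemize}
\item[(a)] Fix $\rho\le1/\sqrt2$ and $Y=1$. There is an instance with $\|\theta\|\ge1$ and $\kappa=O(1)$ with the following property. For all sufficiently large $t$ and all $S\in[\log t,t]$, some ordinary competitor has $R_0(t)=O(S)$ and $\E g_t=\Omega(\sqrt S/t^{3/2})$. The constants depend only on $\rho$.
\item[(b)] For all sufficiently small $\rho$ and all $\kappa\ge1$, there are an $O(\kappa)$-regular nondegenerate Gaussian prior, a horizon $T$ and an ordinary competitor such that, for every $Y$,
\[
R(T)\ge R_0(T)+\frac{c\,\kappa}{\rho^3\sqrt{\log(1/\rho)}} .
\]
\end{itemize}
\end{theorem}

Finally, we drop Gaussian perturbations. Let $\Delta_t(v)$ be the difference between the two largest scores $v\tran x_{a,t}$ in round $t$, with $\Delta_t(v)=\infty$ if there is only one action. Call an adversary \emph{$\alpha$-smooth} if there are constants $0<\lambda\le1\le B$ and $M$ such that all contexts have norm at most $B$ and, almost surely, for all $t$ and $\gamma>0$,
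\[
\E[x_tx_t\tran\mid\cF_{t-1}]\succeq\lambda I,\qquad
\Pr\big[\Delta_t(u_t)\le\gamma\|u_t\|\;\big|\;\cF_{t-1}\big]\le M\gamma^\alpha\quad\text{when }u_t\neq0 .
\]
For example, take bounded means and independent bounded perturbations whose one-dimensional projections have densities at most $F$. Each projection of $x_t$ then has density at most $KF$, and hence second moment at least $1/(12K^2F^2)$. A union bound over pairs of actions gives the margin condition with $\alpha=1$ and $M=K^2F$.

\begin{theorem}\label{thm:margin}
Let $\alpha\in(0,1]$, and consider priors with $\|\theta\|\ge1/\kappa$ almost surely. Constants here may depend on all parameters except $T$.
\begin{itemize}
\item[(a)] For every $\alpha$-smooth adversary and every competitor,
\[
R(T)-R_0(T)\le\begin{cases}O(1)&\text{if }\alpha>1/2,\\ T^{(1-2\alpha)/(2-\alpha)}\polylog(T)&\text{if }\alpha\le1/2.\end{cases}
\]
\item[(b)] For each $\alpha\le1/2$ there are a prior, an $\alpha$-smooth adversary and an ordinary competitor such that BayesGreedy with $Y=1$ satisfies
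\[
R(T)-R_0(T)=\begin{cases}\Omega(\log T)&\text{if }\alpha=1/2,\\ \Omega\big(T^{(1-2\alpha)/(2-\alpha)}\big)&\text{if }\alpha<1/2.\end{cases}
\]
\end{itemize}
\end{theorem}

Part (b) uses adaptivity in an essential way, because the contexts reveal Greedy's estimate to the competitor. We do not determine the threshold for i.i.d.\ contexts. We also leave open whether the factor $d$ in $\Gamma$ and the exponent $1/4$ in Theorem~\ref{thm:user} can be improved.

\subsection{Key Techniques}

The argument in~\cite{RSVW18} uses Greedy's data to simulate the competitor. We instead hand Greedy's data to the competitor. Its informational lead then consists of one observation for each of the $N$ earlier rounds in which the two algorithms disagreed.

We show that these observations move the posterior mean by only $\tO(\sqrt N/t)$. The main point is the order in which data is revealed. The extra observations influence neither Greedy nor the adversary, so we may reveal them \emph{after} all of Greedy's data, even though they were chosen adaptively. By then the posterior has width $\tO(t^{-1/2})$, and each further observation moves its mean by $\tO(1/t)$. These moves are orthogonal martingale increments. The principle that a few further observations add little to a large sample goes back to Le Cam~\cite{LC74}, who studied independent observations.

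Under perturbations, the loss from using a slightly wrong estimate is quadratic in the error. So user $t$ gains $\tO(N/t^2)$. Near-ties are rare, so disagreements are costly, and $N=\tO(\sqrt{t(1+R_0)})$. This gives Theorem~\ref{thm:user}. For Theorem~\ref{thm:margin}, we charge each disagreement a price that covers its entire future benefit.

\section{Analysis: The Value of Additional Observations}\label{sec:extra}

In this section we assume only that, for some $0<\lambda\le1\le B$ and all $t$,
\begin{equation}\label{eq:div}
\E[x_tx_t\tran\mid\cF_{t-1}]\succeq\lambda I,\qquad
\E[W_t^p\mid\cF_{t-1}]^{1/p}\le B\sqrt p\quad\text{for all }p\ge1,
\end{equation}
where $W_t=\max(1,\max_a\|x_{a,t}\|)$. The contexts are drawn with fresh randomness, so \eqref{eq:div} also holds given $\theta$ and $\cG_{t-1}$. Taking traces shows that $d\le2B^2/\lambda$.

We use two shorthands in statements about round $t$ (or $n$, or $T$). The notation $\tO(\cdot)$ hides a factor $C(B\log(3\kappa t/\lambda))^C$. The coarser notation $\lesssim$ hides a factor $(2\kappa Y(1+J)B\lambda^{-1}\log(3t))^C$.

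\subsection{Concentration of the Estimates}

For $n\ge1$, put $L=\log(3\kappa Bn/\lambda)$ and $w=eB\sqrt{12L}$. Markov's inequality with $p=12L$, followed by Cauchy--Schwarz, gives
\begin{equation}\label{eq:trunc}
\Pr[W_s>w\mid\cF_{s-1},\theta]\le e^{-12L},\qquad
\E[W_s^2;\,W_s>w\mid\cF_{s-1},\theta]\le4B^2e^{-6L}\le\frac{\lambda}{2n}.
\end{equation}
Call $n$ \emph{large} if $n\ge1$ and $\lambda n\ge192w^2L$. If $n(t)$ is large, then $n(t)\ge t/2$. If it is not, then $t\le Y+\tO(1/\lambda)$. Define
\[
\cD_n=\Big\{\lambda_{\min}(Z_n)\ge\frac{\lambda n}4,\ \max_{s\le n}W_s\le w\Big\},\qquad
\tau_n^2=\frac{8}{\lambda n}\big(d\log(1+nw^2)+20\log n\big).
\]
Then $\cD_n\in\cF_n$, and $n^{-1/2}\le\tau_n=\tO(\sqrt{d/(\lambda n)})$. Let $z_n=\hat\theta_n$ on $\cD_n$, and $z_n=0$ otherwise. Let $\zeta_n=\max(\|\theta-z_n\|-\tau_n,0)$.

\begin{lemma}\label{lem:conc}
Let $n$ be large. Then $\Pr[\cD_n^c]\le n^{-10}$ and $\E\zeta_n^8\le Cn^{-10}$. Moreover, let $v=\hat\theta_n$, or let $v=\E[\theta\mid\cH]$ for any $\sigma$-field $\cH\supseteq\cF_n$. Then
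\[
\Pr[\|v-\theta\|>4\tau_n]\le Cn^{-6}.
\]
\end{lemma}

\begin{proof}
Condition on $\theta$. By \eqref{eq:div} and \eqref{eq:trunc}, the matrices $x_sx_s\tran\ind{W_s\le w}$ have conditional means at least $(\lambda/2)I$. Lemma~\ref{lem:tropp} and a union bound give
\[
\Pr[\cD_n^c\mid\theta]\le d\,e^{-\lambda n/(16w^2)}+ne^{-12L}\le(d+n)e^{-12L}\le(\kappa n)^{-10}.
\]
Off $\cD_n$ we have $\zeta_n\le\|\theta\|$. Hence $\E[\zeta_n^8;\cD_n^c]\le n^{-10}$.

Let $U=\sum_{s\le n}x_s(r_{a_s,s}-\theta\tran x_s)$. On $\cD_n$ we have $Z_n\succeq I$, and therefore
\[
\|\hat\theta_n-\theta\|^2=\|Z_n^{-1}U\|^2\le\frac8{\lambda n}U\tran(I+Z_n)^{-1}U,\qquad
\det(I+Z_n)\le(1+nw^2)^d .
\]
When $\zeta_n>0$, we have $\zeta_n^2\le\|\theta-z_n\|^2-\tau_n^2$. So Lemma~\ref{lem:self} yields
\[
\Pr\big[\cD_n\text{ and }\zeta_n^2>16y/(\lambda n)\big]\le n^{-10}e^{-y}\qquad\text{for all }y\ge0 .
\]
Integrating over $y$ gives $\E[\zeta_n^8;\cD_n]\le Cn^{-10}$.

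Since $\tau_n^8\ge n^{-4}$, each of $\zeta_n$ and $\E[\zeta_n\mid\cH]$ exceeds $\tau_n$ with probability at most $Cn^{-6}$. The last claim follows from $\|\theta-z_n\|\le\tau_n+\zeta_n$ and $\|\E[\theta\mid\cH]-z_n\|\le\tau_n+\E[\zeta_n\mid\cH]$.
\end{proof}

\subsection{Movement of the Posterior Mean}

We first bound the effect of one observation on an arbitrary posterior.

\begin{lemma}\label{lem:one}
Let $\theta$ have any law with a finite fourth moment. Fix $x,z\in\R^d$, and let $r$ have law $P_{\theta\tran x}$ given $\theta$. Then
\[
\E\big\|\E[\theta\mid r]-\E\theta\big\|^2\le64\,\|x\|^2\,\E\|\theta-z\|^4 .
\]
\end{lemma}

\begin{proof}
Put $h(r)=\E[\theta\mid r]-\E\theta$. Let $h_1(\theta)=\E[h(r)\mid\theta]$ and $h_2(\theta)=\E[\|h(r)\|^2\mid\theta]$. If $\theta'$ is an independent copy of $\theta$, then
\[
\E\|h\|^2=\E\big[(\theta-\E\theta)\tran h_1(\theta)\big]=\tfrac12\,\E\big[(\theta-\theta')\tran(h_1(\theta)-h_1(\theta'))\big].
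\]
Let $p,p'$ be densities of $P_{\theta\tran x}$ and $P_{x\tran\theta'}$, and let $H$ be the Hellinger distance between them. Writing $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and applying Cauchy--Schwarz, we get
\[
\|h_1(\theta)-h_1(\theta')\|\le H\sqrt{2h_2(\theta)+2h_2(\theta')} .
\]
A second application of Cauchy--Schwarz gives $\E\|h\|^2\le\big(\E[\|\theta-\theta'\|^2H^2]\cdot\E\|h\|^2\big)^{1/2}$. By \eqref{eq:hell},
\[
\E\|h\|^2\le4\|x\|^2\,\E\|\theta-\theta'\|^4\le64\|x\|^2\,\E\|\theta-z\|^4 .\qedhere
\]
\end{proof}

Let $I_s=\ind{a'_s\ne a_s}$, $N_t=\sum_{s<t}I_s$ and $\delta_t=\|\bar m_t-u_t\|$. All of our comparisons with competitors rest on the next lemma.

\begin{lemma}\label{lem:pool}
If $n=n(t)$ is large, then every competitor satisfies
\[
\E[\delta_t^2;\cD_n]\lesssim\frac{1+\E N_t}{t^2}.
\]
\end{lemma}

\begin{proof}
We pass from $\cF_n$ to $\cG_{t-1}$ in two phases. In the first phase, for $s=n+1,\dots,t-1$, we reveal the contexts of round $s$ and then Greedy's reward. This brings us to $\cF_{t-1}$. In the second phase we reveal the competitor's seed, and then its rewards in rounds $s=1,\dots,t-1$, in that order. Revealing contexts or the seed does not change the posterior.

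Consider step $s$ of the second phase. The action $a'_s$ is a function of $\cF_{t-1}$, the seed and the competitor's earlier rewards, so it is already known. If $I_s=0$, the reward is known as well. Suppose that $I_s=1$. Rewards of actions that Greedy did not play have no effect on Greedy or the adversary. So, given $\theta$, $\cF_{t-1}$ and the seed, they are still independent with their original laws. Hence the new reward has law $P_{\theta\tran x'_s}$ given $\theta$ and everything revealed so far.

Lemma~\ref{lem:one} therefore applies conditionally to each new reward in either phase. We use it with $z=z_n$, which is $\cF_n$-measurable. The successive posterior means form a square-integrable martingale, so
\[
\E\|\bar m_t-m_n\|^2\le64\sum_{s<t}\E\big[\chi_sW_s^2\,\|\theta-z_n\|^4\big],\qquad\text{where }\chi_s=I_s+\ind{s>n}\le2 .
\]
We have $\|\theta-z_n\|^4\le8\tau_n^4+8\zeta_n^4$. By \eqref{eq:trunc} and $t\le2n$,
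\[
\sum_{s<t}\E[\chi_sW_s^2]\le w^2(\E N_t+Y)+2 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:conc}, $\E[W_s^2\zeta_n^4]\le CB^2n^{-5}$. Since $\tau_n^4\lesssim t^{-2}$, we conclude that $\E\|\bar m_t-m_n\|^2\lesssim(1+\E N_t)/t^2$. This proves the lemma for BayesGreedy, where $u_t=m_n$.

For FreqGreedy we also compare $\hat\theta_n$ with $m_n$. This is done in~\cite{RSVW18} for Gaussian priors; here we use a form of Tweedie's formula. On $\cD_n$ the posterior density is proportional to
\[
f(\theta)\exp\big(-\tfrac12(\theta-\hat\theta_n)\tran Z_n(\theta-\hat\theta_n)\big).
\]
This function and its gradient are integrable, because $\int\|\nabla f\|\le\sqrt J$. So the gradient integrates to zero, which says that $Z_n(m_n-\hat\theta_n)=\E[\nabla\log f(\theta)\mid\cF_n]$. Thus $\E[\|m_n-\hat\theta_n\|^2;\cD_n]\le16J/(\lambda n)^2\lesssim t^{-2}$.
\end{proof}

\section{Analysis: Greedy Algorithms with a Perturbed Adversary}

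\subsection{A Single Perturbed Round}

Fix the means of round $t$. Let $x(u)$ be the context selected by the estimate $u$, and define
\[
\ell_t(v,u)=\E\big[v\tran x(v)-v\tran x(u)\big],
\]
where the expectation is over the perturbations of this round only. Put $b=\sqrt{2\log(2K)}\ge1$. Diversity and margin bounds like the following are known~\cite{KMRWW18,SWB20,RSVW18}. We prove the forms that we need.

\begin{lemma}\label{lem:round}
For any means and any $u,v\in\R^d$:
\begin{itemize}
\item[(a)] $\E[x(u)x(u)\tran]\succeq\frac{\rho^2}{96b^2}I$, and $(\E W_t^p)^{1/p}\le Cb\sqrt p$ for $p\ge1$.
\item[(b)] If $v\ne0$, then $\Pr[\Delta_t(v)\le\gamma]\le2b\gamma/(\rho\|v\|)$ for all $\gamma\ge0$.
\item[(c)] $\ell_t(v,u)\le Cb\min(\|v\|,\|u-v\|)$. If $v\neq0$, then also $\ell_t(v,u)\le Cb^3\|u-v\|^2/(\rho\|v\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Gaussian concentration and $\rho\sqrt d\le1$ give $\Pr[W_t>2+y]\le Ke^{-y^2/2}$. This implies the moment bound in (a).

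For the rest of (a) and for (b), we may assume that the scoring vector is a unit vector $u$. The scores are $u\tran\mu_{a,t}+\rho G_a$ with independent standard normal $G_a$. Let $*$ denote the winning action. Let $q_a(z)$ be the probability that $a$ wins given $G_a=z$; it is nondecreasing in $z$. The pair $(*,G_*)$ has density $\phi(z)q_a(z)$, where $\phi$ is the standard normal density. Since $G_*\le\max_aG_a$, we have $\E G_*\le b$ and $\Pr[G_*>b]\le1/2$.

(a) Fix any numbers $c_a$. Let $h=1/(4b)$ and $q=\Pr[|G_*-c_*|\ge h]$. For $z\le b$ we have $\phi(z+2h)\ge e^{-5/8}\phi(z)\ge\phi(z)/2$. Shifting by $2h$ gives
\[
q\ge\sum_a\int_{|z-c_a|<h,\ z\le b}\phi(z+2h)\,q_a(z+2h)\,dz\ge\tfrac12\big(\tfrac12-q\big).
\]
So $q\ge1/6$, and $\E(G_*-c_*)^2\ge1/(96b^2)$. Now let $v$ be a unit vector and let $k=v\tran u$. Then
\[
v\tran x(u)=v\tran\mu_{*,t}+k\rho G_*+\sqrt{1-k^2}\,\rho\,G',
\]
where $G'$ is standard normal and independent of $(*,G_*)$. The second moment of this quantity is at least $k^2\rho^2/(96b^2)+(1-k^2)\rho^2\ge\rho^2/(96b^2)$.

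(b) For $y\ge0$,
\[
\Pr[\Delta_t(u)>\rho y]=\sum_a\int\phi(z)\,q_a(z-y)\,dz=\E\,e^{-yG_*-y^2/2}\ge1-by-y^2/2 .
\]
So $\Pr[\Delta_t(u)\le\rho y]\le2by$ for $y\le1$. For $y>1$ this bound is trivial.

(c) The loss $v\tran(x(v)-x(u))$ is at most $2W_t\|v\|$. It is also at most $(v-u)\tran(x(v)-x(u))\le2W_t\|u-v\|$. This gives the first bound, and the second bound when $\|u-v\|>\|v\|/2$.

Otherwise, write $u=kv+u_\perp$ with $u_\perp\perp v$. Then $k\ge1/2$ and $\|u_\perp\|\le\|u-v\|$. The context $x(u)$ maximizes $v\tran x+u_\perp\tran x/k$. So the loss is at most $D\,\ind{\Delta_t(v)\le D}$, where
\[
D=4\max_a|u_\perp\tran x_{a,t}|\le4W_t\|u-v\|.
\]
The perturbations are spherical, so $D$ is independent of $\Delta_t(v)$. By (b), the expected loss is at most $2b\,\E D^2/(\rho\|v\|)$.
\end{proof}

Thus \eqref{eq:div} holds with $\lambda=\rho^2/(96b^2)$ and $B=Cb$. With these values, $\tO(\cdot)$ hides only powers of $\log(3\kappa Kt/\rho)$, and $\lesssim$ hides a factor of the form $A_t$.

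\begin{lemma}\label{lem:regret}
Against a $\rho$-perturbed adversary, $R(T)=\tO\big(\kappa(Y+d/\rho^3)\big)$.
\end{lemma}

\begin{proof}
The Bayesian regret of round $t$ is $\E\ell_t(\theta,u_t)$, which is always at most $Cb\kappa$. Only $Y+\tO(\rho^{-2})$ rounds have $n(t)$ not large. In any other round, split according to whether $\|u_t-\theta\|\le4\tau_n$, where $n=n(t)$. Lemmas~\ref{lem:conc} and~\ref{lem:round}(c), Cauchy--Schwarz and \eqref{eq:inv} give
\[
\E\ell_t(\theta,u_t)\le\frac{Cb^3\tau_n^2}{\rho}\,\E\|\theta\|^{-1}+Cb\kappa n^{-3}=\tO\Big(\frac{\kappa d}{\rho^3t}\Big).
\]
Summing over $t\le T$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:user}}

The competitor cannot beat the best action for $\bar m_t$, and $\ell_t(\cdot,u)$ is convex. Hence
\begin{equation}\label{eq:adv}
\Adv_t\le\E\ell_t(\bar m_t,u_t)\le\E\ell_t(\theta,u_t)\le Cb\kappa .
\end{equation}
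In particular, the theorem is trivial when $t\lesssim1$. We may therefore assume that $n=n(t)$ is large and that $\tau:=4\tau_n\le1/(2\kappa)$. Note that $t^{-1/2}\le\tau\lesssim t^{-1/2}$.

\xhdr{Counting disagreements.}
If $I_s=1$, at least one of the two algorithms misses the best action in round $s$. Their regrets in that round then sum to at least $\Delta_s(\theta)$. By Lemma~\ref{lem:round}(b) and \eqref{eq:inv}, for every $\gamma>0$,
\[
\E N_t\le\sum_{s<t}\Pr[\Delta_s(\theta)\le\gamma]+\frac{R(t-1)+R_0(t-1)}\gamma
\le\frac{4b\kappa\gamma t}\rho+\frac{R(t-1)+R_0(t-1)}\gamma .
\]
Lemma~\ref{lem:regret} gives $R(t-1)\lesssim1$. Put $\Psi=\sqrt{t(1+R_0(t-1))}\ge1$ and $\gamma=\Psi/t$. Then $\E N_t\lesssim\Psi$, and Lemma~\ref{lem:pool} gives
\begin{equation}\label{eq:delta}
\E[\delta_t^2;\cD_n]\lesssim\Psi/t^2 .
\end{equation}

\xhdr{From estimates to rewards.}
Let $\cE$ be the event that $\cD_n$ holds and that both $u_t$ and $\bar m_t$ are within $\tau$ of $\theta$. By Lemma~\ref{lem:conc}, $\Pr[\cE^c]\le Ct^{-6}$. Since $\ell_t(\bar m_t,u_t)\le Cb\|\bar m_t\|$, Cauchy--Schwarz shows that $\cE^c$ contributes $\lesssim t^{-3}$ to $\E\ell_t(\bar m_t,u_t)$.

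On $\cE$ we have $\delta_t\le2\tau$, and Lemma~\ref{lem:round}(c) gives two bounds.
\begin{itemize}
\item If $\|\theta\|\ge2\tau$, then $\|\bar m_t\|\ge\|\theta\|/2$. So $\ell_t(\bar m_t,u_t)\lesssim\delta_t^2/\|\theta\|\le4\tau^2/\|\theta\|$.
\item If $\|\theta\|<2\tau$, then $\ell_t(\bar m_t,u_t)\lesssim\delta_t\le4\tau^2/\|\theta\|$.
\end{itemize}
Together with \eqref{eq:adv} and \eqref{eq:delta}, these show that for every $y\ge2\tau$,
\[
\Adv_t\lesssim\frac{\Psi}{t^2y}+\tau^2\,\E\big[\|\theta\|^{-1};\ \|\theta\|<y\big]+t^{-3}.
\]
In general, take $y=2\tau\sqrt\Psi$ and use \eqref{eq:inv}. This gives $\Adv_t\lesssim\sqrt\Psi/t^{3/2}$, which is the first claim. If $\|\theta\|\ge1/\kappa$ almost surely, take $y=1/\kappa$. The middle term vanishes, and $\Adv_t\lesssim\Psi/t^2$, which is the second claim.\qed

\subsection{Total Regret and Group Regret}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
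Let $t^*$ be the largest $t\in\{0,\dots,T\}$ with $R(t)\le R_0(t)$. Then
\[
R(T)-R_0(T)\le\sum_{t^*<t\le T}\E g_t\le\sum_{t^*<t\le T}\Adv_t .
\]
For $t^*+2\le t\le T$ we have $R_0(t-1)<R(t-1)\lesssim1$. So Theorem~\ref{thm:user} gives $\Adv_t\lesssim t^{-5/4}$. The hidden factor is at most $t^{1/8}$ for all $t>t_0:=\lceil(3\kappa KY(1+J)/\rho)^{C}\rceil$, if $C$ is large enough. Hence the rounds beyond both $t_0$ and $t^*+1$ contribute $O(1)$ in total.

By \eqref{eq:adv}, round $t^*+1$ contributes at most $Cb\kappa$, and the rounds up to $t_0$ contribute at most $R(t_0)$. Lemma~\ref{lem:regret} at horizon $t_0$ now gives the stated value of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
(a) Consider the competitor that follows the given algorithm in minority rounds and copies Greedy in majority rounds. For this competitor, $R(T)-R_0(T)$ is exactly the difference in minority regret. Apply Theorem~\ref{thm:total}.

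(b) For a group $\mathcal T$, the difference in regret is $\sum_{t\le T}\E[g_t;\,t\in\mathcal T]\le\sum_{t\le T}\Adv_t$. By Theorem~\ref{thm:user}, this is at most $(1+c_0)^{1/4}\sum_{t\ge1}A_t\,t^{-1-\nu/4}$, which is finite.
\end{proof}

\section{Analysis: Lower Bounds with Perturbed Contexts}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let both means be $0$, and let $\theta=(1,\vartheta)$ with $\vartheta\sim\cN(0,1)$. Constants in this proof may depend on $\rho$. Write $x^{(2)}$ for the second coordinate of $x$.

\xhdr{Regret in terms of precision.}
For any ordinary algorithm, the posterior of $\vartheta$ given its own data before round $t$ is $\cN(m,1/P)$. Here $P-1$ is the sum of the squared second coordinates of the contexts it has chosen. Let
\[
V(z)=\E\max_a\,(1,z)\tran\eps_{a,t}=\rho\sqrt{(1+z^2)/\pi}.
\]
The function $V''$ is positive and bounded, and $V''''$ is bounded. Taylor expansion under the Gaussian posterior gives
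\[
\E[V(\vartheta)\mid\text{data}]=V(m)+\frac{V''(m)}{2P}+O(P^{-2}),\qquad
\E[V''(\vartheta)\mid\text{data}]=V''(m)+O(P^{-1}).
\]
So acting greedily on this posterior in round $t$ incurs Bayesian regret
\begin{equation}\label{eq:prec}
\E[V(\vartheta)-V(m)]=\E\Big[\frac{V''(\vartheta)}{2P}\Big]+O(\E P^{-2}).
\end{equation}

For a unit vector $u$, the context $x(u)$ has density $2\phi_\rho(x)\Phi(u\tran x/\rho)$. Here $\phi_\rho$ is the $\cN(0,\rho^2I)$ density and $\Phi$ is the standard normal distribution function. The average of this density at $x$ and $-x$ is $\phi_\rho(x)$. Hence $(x(u)^{(2)})^2$ has law $\rho^2\chi_1^2$ for every $u$. It follows that Greedy's precision $P$ has law $1+\rho^2\chi^2_{t-1}$ given $\vartheta$. In particular, $\E P^{-2}=O(t^{-2})$.

\xhdr{The competitor.}
Let $\gamma=\sqrt{S/t}\le1$. In round $s$, let $(1,m)$ be the competitor's own posterior mean, and let $u$ be the unit vector in that direction. Call round $s<t$ a \emph{near-tie} if $|u\tran(\eps_{1,s}-\eps_{2,s})|\le\gamma$. This has conditional probability $\Theta(\gamma)$. In a near-tie, the competitor plays the context with the larger $|x^{(2)}|$. In all other rounds, including round $t$, it plays $x(u)$.

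Its precision before round $t$ is $P'=\tilde P+D$. Here $\tilde P$ is formed from the contexts $x(u)$, so it has the same law as $P$ given $\vartheta$. The term $D=\sum_{s<t}D_s$ collects the increases $D_s\ge0$ obtained in near-ties. By \eqref{eq:prec}, the competitor's regret in round $s$ is $O(1/s)$ plus the cost of deviating from $x(u)$. That cost is $O(\gamma^2\,\E\sqrt{1+m^2})=O(\gamma^2)$. Hence $R_0(t)=O(\log t+\gamma^2t)=O(S)$.

Negating both perturbations preserves near-ties and squared coordinates, and it swaps the greedy choice. So, given the past and $\vartheta$,
\[
\E D_s=\tfrac12\,\E\Big[\,|(\eps_{1,s}+\eps_{2,s})^{(2)}|\cdot|(\eps_{1,s}-\eps_{2,s})^{(2)}|\,;\ \text{near-tie}\Big].
\]
The sum and the difference of the perturbations are independent. Given its projection on $u$, the difference has a Gaussian second coordinate with variance $2\rho^2/(1+m^2)$. So the displayed quantity is at least $c\gamma$ when $|m|\le2$. By Chebyshev's inequality, $|m|\le2$ and $|\vartheta|\le2$ hold together with probability at least $1/2$. Therefore $\E[V''(\vartheta)D]\ge c\gamma(t-1)$.

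Finally, let $Q=1+\sum_{s<t}\sum_a(\eps_{a,s}^{(2)})^2$. Then $\tilde P,D\le P'\le Q$. Since $\rho^2\le1/2$, the $\chi^2$ tail bound gives $\E[Q;\,Q>2t]=O(1)$. Applying \eqref{eq:prec} to both algorithms,
\[
\E g_t=\E\Big[\frac{V''(\vartheta)D}{2\tilde PP'}\Big]+O(t^{-2})
\ge\frac{\E[V''(\vartheta)D;\,Q\le2t]}{8t^2}-O(t^{-2})\ge\frac{c\gamma}t-O(t^{-2}).
\]
Since $\gamma/t=\sqrt S/t^{3/2}$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $r=1/\kappa$ and $\sigma=8\rho r\sqrt{\log(1/\rho)}$. For small $\rho$ we have $\sigma\le r/3$. The means are $\mu_1=(0,0)$ and $\mu_2=(0,1)$. The prior is $\cN(m_0,\sigma^2I)$ with $m_0=(r,-2\sigma)$. The vector $\theta/r$ has eighth moment $O(1)$, and its density is $O(1)$ on the disc of radius $1/2$ about the origin. So the prior is $O(\kappa)$-regular. Put
\[
q=\Pr[\theta^{(2)}\ge\sigma]=\Phi(-3),\qquad T=\big\lfloor q/(16\rho^2\sigma^2)\big\rfloor .
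\]

\xhdr{Greedy learns slowly.}
Let $\nu$ be the first $n$ with $\|m_n-m_0\|>\sigma$. On the event $\{\nu\ge t\}\in\cF_{t-1}$, we have $u_t^{(2)}\le-\sigma$ and $\|u_t\|\le2r$, for any $Y$. Greedy then plays action $2$ with conditional probability at most $\exp(-\sigma^2/(16\rho^2r^2))=\rho^4$. So, on this event,
\[
\E[\|x_t\|^2\mid\cF_{t-1}]\le2\rho^2+2\rho^4+4\rho^2\le8\rho^2 .
\]
The current posterior covariance $\Sigma$ satisfies $\Sigma\preceq\sigma^2I$. Given $x_t$, the expected squared increment of the posterior mean is
\[
\frac{\|\Sigma x_t\|^2}{1+x_t\tran\Sigma x_t}\le\sigma^4\|x_t\|^2 .
\]
Hence $\sigma^2\Pr[\nu\le T]\le\E\|m_{\min(\nu,T)}-m_0\|^2\le8\rho^2\sigma^4T$, and so $\Pr[\nu\le T]\le q/2$.

For each $t\le T$, the event $\{\theta^{(2)}\ge\sigma,\ \nu\ge t\}$ thus has probability at least $q/2$. Given this event, with probability at least $1/2-\rho^4\ge1/4$, Greedy plays action $1$ while $\theta\tran(\eps_{2,t}-\eps_{1,t})\ge0$. It then loses at least $\sigma$. Therefore $R(T)\ge q\sigma T/8$.

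\xhdr{The competitor.}
The competitor plays action $2$ for $k=\lceil1/(\rho\sigma^2)\rceil=O(\rho T)$ rounds, and computes its average reward $y$. After that, it plays action $2$ if $y>0$ and action $1$ otherwise. We have
\[
\E(y-\theta^{(2)})^2=\frac{1+\rho^2\E\|\theta\|^2}{k}=O(\rho\sigma^2),\qquad
\E|\theta\tran(\eps_{2,t}-\eps_{1,t})|=O(\rho r).
\]
Each of the first $k$ rounds costs $O(\sigma)$ in expectation. Each later round costs at most $|y-\theta^{(2)}|+|\theta\tran(\eps_{2,t}-\eps_{1,t})|$. So
\[
R_0(T)=O\Big(\rho+\sqrt\rho+\frac1{\sqrt{\log(1/\rho)}}\Big)\,\sigma T\le\frac{q\sigma T}{16}
\]
for small $\rho$. The claim follows because $\sigma T=\Theta\big(\kappa\rho^{-3}/\sqrt{\log(1/\rho)}\big)$.\qed

\section{Analysis: The Margin Threshold}

In this section constants may depend on all parameters except $t$ and $T$. Put $\beta=1/(2-\alpha)$. We use the identities
\[
\beta(1-\alpha)=1-\beta,\qquad1+\alpha\beta=2\beta,\qquad1-\beta(1+\alpha)=\frac{1-2\alpha}{2-\alpha}.
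\]

\subsection{Proof of Theorem~\ref{thm:margin}(a)}

An $\alpha$-smooth adversary satisfies \eqref{eq:div}. If $n(t)$ is large, let $\cE_t=\cD_{n(t)}\cap\{\|u_t\|\ge1/(2\kappa)\}$. For the finitely many other $t$, let $\cE_t$ be empty. Then $\cE_t\in\cF_{t-1}$, and $\Pr[\cE_t^c]=O(t^{-6})$ by Lemma~\ref{lem:conc}. By Lemma~\ref{lem:pool}, there is $h_t=C\log^C(3t)\ge1$ such that
\begin{equation}\label{eq:h}
\E[\delta_t^2;\cE_t]\le\frac{h_t}{t^2}\Big(1+\sum_{s<t}\E I_s\Big).
\end{equation}

Assign to a disagreement in round $t$ the price $\pi_t=C_1h_tt^{-\beta}$, where $C_1\ge1$ is chosen below. If $I_t=1$, then $g_t\le u_t\tran(x'_t-x_t)+2B\delta_t\le2B\delta_t-\Delta_t(u_t)$. If $I_t=0$, then $g_t=0$. In both cases,
\[
g_t+\pi_tI_t\le y_t\,\ind{\Delta_t(u_t)\le y_t},\qquad\text{where }y_t=2B\delta_t+\pi_t .
\]
The quantity $y_t$ is $\cG_{t-1}$-measurable. On $\cE_t$, the margin condition bounds the expectation of the right side given $\cG_{t-1}$ by $M(2\kappa)^\alpha y_t^{1+\alpha}$. Considering the cases $\delta_t\le\pi_t$ and $\delta_t>\pi_t$ separately, we also have
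\[
\delta_t^{1+\alpha}\le\pi_t^{1+\alpha}+\delta_t^2\,\pi_t^{\alpha-1}\le\pi_t^{1+\alpha}+\delta_t^2\,t^{1-\beta}.
\]
Off $\cE_t$, we use $g_t\le2B\|\bar m_t\|$ and Cauchy--Schwarz. Together with \eqref{eq:h}, this gives
\[
\E g_t+\pi_t\,\E I_t\le C_2\,\pi_t^{1+\alpha}+C_2\,h_tt^{-1-\beta}\Big(1+\sum_{s<t}\E I_s\Big)+C_2(1+\pi_t)t^{-3},
\]
where $C_2$ does not depend on $C_1$.

Sum over $t\le T$. On the right side, the coefficient of $\E I_s$ is at most
\[
C_2\sum_{t>s}h_tt^{-1-\beta}\le C_3h_ss^{-\beta},
\]
where $C_3$ does not depend on $C_1$ either. Choose $C_1\ge C_3$. Then these terms are absorbed by the terms $\pi_s\E I_s$ on the left, and
\[
R(T)-R_0(T)\le O(1)+O\Big(\sum_{t\le T}h_t^2\,t^{-\beta(1+\alpha)}\Big).
\]
If $\alpha>1/2$, then $\beta(1+\alpha)>1$ and the series converges. Otherwise the sum is at most $T^{(1-2\alpha)/(2-\alpha)}\polylog(T)$.\qed

\subsection{Proof of Theorem~\ref{thm:margin}(b)}

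\xhdr{The adversary.}
Let rewards be Gaussian, and let $\theta=(1,\vartheta)$ with $\vartheta\sim\cN(0,1/2)$. Write Greedy's estimate as $u_t=(1,y_t)$. In each round, draw a uniform sign $\omega_t$ and an independent $\xi_t\in[0,1]$ with $\Pr[\xi_t\le\gamma]=\gamma^\alpha$. If $|y_t|<1$, the adversary offers
\[
x_{1,t}=(\omega_t-y_t,\ 1),\qquad x_{2,t}=(\omega_t+y_t-\xi_t,\ -1).
\]
Otherwise it offers only $x_{1,t}=(\omega_t,1)$.

In a two-action round, Greedy's scores are $\omega_t$ and $\omega_t-\xi_t$. So Greedy always plays action $1$, and the margin condition holds with $M=2$. The matrix $\E[x_tx_t\tran\mid\cF_{t-1}]$ has determinant $1$ and trace at most $3$. Hence the adversary is $\alpha$-smooth with $\lambda=1/3$ and $B=4$.

Each round gives Greedy one $\cN(\vartheta,1)$ sample, so its posterior for $\vartheta$ before round $t$ is $\cN(y_t,1/(t+1))$. By Doob's maximal inequality, with probability at least $1/2$ we have $|y_s|<1$ for all $s\le t$.

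\xhdr{The competitor.}
In a two-action round, $\omega_t$ is the sign of the first coordinate of $x_{1,t}$. So an ordinary competitor can read $y_t$ and $\xi_t$ from the contexts. Fix a small $\eta>0$, and call a two-action round \emph{cheap} if $\xi_t\le\pi_t:=\eta t^{-\beta}$. In cheap rounds the competitor plays action $2$, which yields a further $\cN(\vartheta,1)$ sample.

Let $k_t$ be the number of cheap rounds before $t$. Let $y'_t$ be the posterior mean of $\vartheta$ given $\cF_{t-1}$ and the samples from these rounds. It can be computed from $y_t$ and those samples. Put $D_t=y_t-y'_t$. In a two-action round that is not cheap, the competitor plays action $2$ exactly when $2D_t>\xi_t$.

\xhdr{Its gain.}
We have $\theta\tran(x_{2,t}-x_{1,t})=2(y_t-\vartheta)-\xi_t$. Given $\cF_{t-1}$, the samples from cheap rounds and the current contexts, this has mean $2D_t-\xi_t$. Given $\cF_{t-1}$, the variable $D_t$ is independent of $\xi_t$, and it is a centered Gaussian with variance
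\[
\frac1{t+1}-\frac1{t+1+k_t}\ge\frac{k_t}{8t^2}.
\]
Since $D_t$ is centered, the event that round $t$ is cheap contributes at least $-\pi_t^{1+\alpha}$ to $\E g_t$. In all other cases the competitor's conditional expected gain is nonnegative.

The count $\#\{s<t:\xi_s\le\pi_s\}$ is a sum of independent indicators. Its mean is at least $(t-1)\pi_t^\alpha$, which tends to infinity. For large $t$, it is therefore at least $t\pi_t^\alpha/2$ with probability at least $3/4$. So, with probability at least $1/4$, all rounds up to $t$ have two actions and $k_t\ge t\pi_t^\alpha/2$. This event belongs to $\cF_{t-1}$. On it, the standard deviation of $D_t$ is at least
\[
v_t:=\tfrac14\,\eta^{\alpha/2}\,t^{-\beta},
\]
so $D_t\ge v_t$ with conditional probability at least $1/7$. If also $\pi_t<\xi_t\le v_t$, the competitor's conditional expected gain is at least $v_t$. Thus, for large $t$,
\[
\E g_t\ge\tfrac1{28}\,v_t\,(v_t^\alpha-\pi_t^\alpha)-\pi_t^{1+\alpha}.
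\]
The ratio $\pi_t/v_t=4\eta^{1-\alpha/2}$ tends to $0$ with $\eta$. For a small enough $\eta$ depending on $\alpha$, we get $\E g_t\ge c\,t^{-\beta(1+\alpha)}$ for all large $t$. The earlier rounds cost $O(1)$. Summing over $t\le T$ proves the claim.\qed

\medskip
The same adversary is $\alpha$-smooth for $1/2<\alpha<1$. Greedy's regret in a two-action round is $\max(2(y_t-\vartheta)-\xi_t,0)$, whose mean is of order $t^{-(1+\alpha)/2}$. So $R(T)=\Theta(T^{(1-\alpha)/2})$. By part (a), no competitor can reduce this polynomial regret by more than a constant.

\appendix
\section{Auxiliary Lemmas}

We use two known martingale inequalities. The first is the matrix Chernoff bound for adapted sequences, with relative deviation $1/2$.

\begin{lemma}[{\cite[Theorem 3.1]{T11}}]\label{lem:tropp}
Let $X_1,\dots,X_n$ be positive semidefinite $d\times d$ matrices adapted to a filtration $(\cH_s)$. Suppose that, almost surely, $\lambda_{\max}(X_s)\le w^2$ for all $s$ and $\sum_s\E[X_s\mid\cH_{s-1}]\succeq\mu I$. Then
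\[
\Pr\Big[\lambda_{\min}\Big(\sum_sX_s\Big)\le\mu/2\Big]\le d\,e^{-\mu/(8w^2)}.
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 1]{APS11}}]\label{lem:self}
Let $(\cH_s)$ be a filtration. Let $x_s\in\R^d$ be $\cH_{s-1}$-measurable. Let $\eta_s$ be $\cH_s$-measurable, with $\E[e^{y\eta_s}\mid\cH_{s-1}]\le e^{y^2/2}$ for all $y\in\R$. Put $U=\sum_{s\le n}x_s\eta_s$ and $V=I+\sum_{s\le n}x_sx_s\tran$. For every $\delta>0$, with probability at least $1-\delta$,
\[
U\tran V^{-1}U\le\log\det V+2\log(1/\delta).
\]
\end{lemma}

\end{document}
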